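# Nearly optimal strong-converse bounds for the balanced pure-loss bosonic channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde recently proved a strong converse for the quantum capacity of the pure-loss channel, using a bound of $4n$ on the information variance of $n$ balanced beam splitters. His estimate forces the entanglement-generation fidelity to vanish when a code exceeds capacity by a total of $\delta\gg\sqrt n$ nats. We show that the scale $\sqrt n$ is necessary at transmissivity $\eta=1/2$, and that the best variance constant lies between $(\ln5)^2/2\approx1.295$ and $13/8$. The same two numbers govern the optimal fidelity. For $\eta=1/2$ and $\sqrt n\ll\delta\ll n$, it lies between $\exp[-(1+o(1))\delta^2/(2.59n)]$ and $\exp[-(1-o(1))\delta^2/(3.25n)]$. The upper bound holds for every $\eta<1$ and every unassisted code, with no energy constraint. For balanced-channel codes with at most $nN$ photons, we obtain two corresponding constants whose ratio tends to one as $N\to0$. The exact unconstrained constant remains open.

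## 1. Introduction

A strong converse says that the fidelity of quantum communication vanishes above capacity. It leaves open how far a code of given fidelity can exceed capacity. This question is meaningful even at zero capacity, because such a channel may still generate a growing amount of entanglement with fidelity bounded away from zero.

The pure-loss channel mixes its input with vacuum at a beam splitter of transmissivity $\eta$. Its unconstrained quantum capacity, in nats, is $q_\eta=\max\{0,\ln[\eta/(1-\eta)]\}$ [2]. Wilde [1] proved that a code of dimension $M$ on $n$ modes has fidelity
$$F\le\frac{4n}{4n+a^2}+e^{a-\delta}\quad\text{for all }a>0,\qquad \delta:=\ln M-nq_\eta. \tag{1}$$
He asked what happens when $\delta$ is of order $\sqrt n$, whether there are matching codes, and whether the variance constant $4$ can be reduced. We address these questions at $\eta=1/2$, the case to which his proof reduces every transmissivity.

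**Literature review.** Morgan and Winter [3] reduced the strong converse for degradable channels to that for symmetric channels. In finite dimension, exponential strong converses are now known for degradable and antidegradable channels [4] and for all channels [5, 6]. The finite-dimensional estimates in these works do not apply directly at unbounded energy.

Second-order achievability in finite dimension is due to [7, 8], and our fixed-fidelity lower bound is a bosonic counterpart of those results. A matching second-order converse for erasure probabilities below one half appears in [9]. Finite-blocklength achievable rates for bosonic channels were given in [10].

**Contribution and proof idea.** Random codes with a fixed photon number show that no variance constant below $(\ln5)^2/2$ is possible, and that no $\eta$-independent form of (1) can improve the scale $\sqrt n$. Two further steps show that these codes are nearly optimal.

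First, we lower the variance constant to $13/8$. We start from the dark-mode method of [1], but retain the correlation between the receiver and environment commutators.

Second, we convert a one-mode variance bound into a Gaussian tail with the same constant. We replace each dark-vacuum projector by the exchange of receiver and environment, one mode at a time, as in Lindeberg's proof of the central limit theorem.

The second step uses interpolation norms of the kind introduced by Pisier [12], and a commutator argument in the style of Rochberg and Weiss [13]. Its closest predecessor is the work of Cheng and Tomamichel [5]. They use the same tilted states and bound their local distance from the channel's range in terms of the output dimensions. Here that distance is controlled to leading order by the information variance. Decomposing the range projector into product operators is also central to [6].

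**Paper organization.** Section 2 states the results, and Section 3 constructs the codes. Section 4 proves the variance bound. Sections 5 and 6 develop the replacement argument, and Section 7 applies it to codes. Section 8 lists open questions. Appendix A proves a scalar inequality.

## 2. Channel, code model, and main theorems

### 2.1 Notation and the pure-loss channel

Logarithms are natural. For a vector $\psi$, a subscript denotes a marginal of $|\psi\rangle\langle\psi|$. Powers and logarithms of marginals are taken on their supports. We write $\|\cdot\|$ for the vector norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

The channel $\mathcal L_\eta$ has the isometry $V_\eta:a^\dagger\mapsto\sqrt\eta\,b^\dagger+\sqrt{1-\eta}\,e^\dagger$. The symbols $B$ and $E$ denote all $n$ receiver and environment modes. For a finite-dimensional reference $R$, let $\mathcal V$ be the space of vectors on $RBE$ with finite photon support. For each mode $i$, define:

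- the dark mode $d_i=(b_i-e_i)/\sqrt2$;
- its vacuum projector $P_i$, and $Q_i=I-P_i$;
- the exchange $S_i$ of $B_i$ and $E_i$;
- the photon number $\hat n_i=b_i^\dagger b_i+e_i^\dagger e_i$.

The operators $P_i,S_i,\hat n_i$ commute and preserve $\mathcal V$, and $S_iP_i=P_i$. Put $P=\prod_iP_i$ and $S=\prod_iS_i$. The range of $V_{1/2}^{\otimes n}$ is the range of $P$.

For a unit vector $\psi\in\mathcal V$, set
$$Y_\psi=\ln\psi_E-\ln\psi_B .$$
If $P\psi=\psi$, we call $\psi$ a *balanced output*. Its relative-entropy variance satisfies [1, Section 4.1]
$$V(\psi):=V(\psi_{RB}\|I_R\otimes\psi_B)=\|Y_\psi\psi\|^2 .$$

### 2.2 Codes and fidelity

An $(n,M)$ code consists of a state $\rho_{RA^n}$ with $\dim R=M$ and a decoding channel $\mathcal D:B\to\widehat R$. With $\Phi_M$ the maximally entangled state, its fidelity is
$$F=\operatorname{Tr}\big[\Phi_M(\mathrm{id}\otimes\mathcal D\circ\mathcal L_\eta^{\otimes n})(\rho)\big].$$
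No assistance is allowed. A code has *at most $m$ photons* if $\rho$ is supported on total photon number at most $m$.

Let $\overline\Phi$ be the upper tail of the standard normal distribution. Define
$$v(N)=N\ln^2(1+2/N),\qquad w(N)=N\operatorname{arcosh}^2(1+2/N),$$
$$v_-=v(1/2)=\tfrac12(\ln5)^2=1.2951\ldots,\qquad v_+=\tfrac{13}8 .$$
Then $w(N)/v(N)\to1$ as $N\to0$. Throughout, $\delta$ is the gap defined in (1).

**Theorem 1 (Fidelity lower bounds).** *Fix $N>0$ and let $n\to\infty$.*

*(a) If $\eta=1/2$ and $\delta/\sqrt n\to t>0$, there are codes with $\lfloor nN\rfloor$ photons such that*
$$\liminf F\ge\overline\Phi\big(t/\sqrt{v(N)}\big).$$

*(b) If $\eta=1/2$ and $\sqrt n\ll\delta\ll n$, there are codes with $\lfloor nN\rfloor$ photons such that*
$$F\ge\exp\!\Big[-(1+o(1))\frac{\delta^2}{2v(N)n}\Big].$$

*(c) If $1/2<\eta<1$ is fixed and $1\ll\delta\ll n$, there are codes of unconstrained energy with $F\ge\exp[-(2\eta-1+o(1))\delta]$.*

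**Theorem 2 (Variance constant).** *Every balanced output satisfies $V(\psi)\le v_+n$. If its mean photon number is at most $nN$, then also $V(\psi)\le w(N)n$. For each $N>0$, there are balanced outputs with $\lfloor nN\rfloor$ photons and $\liminf V(\psi)/n\ge v(N)$. In particular, the best constant in [1, Lemma 2] lies in $[v_-,v_+]$.*

**Theorem 3 (Gaussian-tail converse).** *There are absolute constants $C,s_0>0$ such that every code, for every $0\le\eta<1$ and $0<s\le s_0$, satisfies*
$$F^{1+s}\le\exp\!\big[-s\delta+n\big(\tfrac12v_+s^2+Cs^{5/2}\big)\big]. \tag{2}$$
*In particular, if $0<\delta\ll n$, then*
$$F\le\exp\!\Big[-(1-o(1))\frac{\delta^2}{2v_+n}\Big]. \tag{3}$$
*For $\eta=1/2$, fixed $N>0$, and codes with at most $nN$ photons, (3) also holds with $w(N)$ in place of $v_+$.*

Taking a small fixed $s$ in (2) also gives exponential decay at every fixed rate above capacity. We do not claim that (3) is nearly optimal when $\eta\ne1/2$.

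**Corollary 1 (Fixed fidelity).** *Let $\eta=1/2$ and $0<f<1/2$. Let $M^*(n,f)$ be the largest dimension of a code with fidelity at least $f$. Then*
$$\sqrt{v_-}\;\overline\Phi^{-1}(f)-o(1)\le\frac{\ln M^*(n,f)}{\sqrt n}\le\sqrt{2v_+\ln(1/f)}+o(1).$$

*Proof.* Use Theorem 1(a) with $N=1/2$, and use (2) with $s^2=2\ln(1/f)/(v_+n)$. ∎

As $f\to0$, the ratio of these bounds tends to $\sqrt{v_+/v_-}<1.121$. At $f=10^{-3}$, the coefficient of $\sqrt n$ lies between $3.51$ and $4.74$, whereas (1) gives an upper bound of about $63$.

### 2.3 Finite photon support

For a fixed decoder, $F$ is affine and trace-norm continuous in $\rho$. It therefore suffices to prove the converse for pure inputs with finite photon support, with constants independent of that support. All implied constants in Sections 5–7 are independent of $n$, of $R$, and of the vectors involved.

## 3. Codes with a fixed photon number

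Let $D_j=\binom{n+j-1}{j}$ be the dimension of the $j$-photon subspace of $n$ modes. Fix $m$, and put
$$p_j=\binom mj\eta^j(1-\eta)^{m-j},\qquad \ell_j=\ln\frac{D_j}{D_{m-j}} .$$
The next estimate is a decoupling argument in the manner of [11].

**Proposition 1.** *There is an $(n,M)$ code with exactly $m$ photons such that*
$$F\ge\sum_{j=0}^m\frac{p_j}{1+Me^{-\ell_j}}. \tag{4}$$

*Proof.* Restrict $V_\eta^{\otimes n}$ to the $m$-photon subspace $\mathcal H_m$, and let $K_j$ be its component with $j$ photons in $B$. Then $K_j^\dagger K_j=p_jI$. Set
$$\Omega=\frac{I_R\otimes K_jK_j^\dagger}{MD_m}.$$
The isometry is covariant under passive $U(n)$ transformations, which act irreducibly on each photon-number subspace. By Schur's lemma, $\Omega_B/p_j$ and $\Omega_{RE}/p_j$ are maximally mixed, in dimensions $D_j$ and $MD_{m-j}$ respectively.

Choose a Haar-random unit vector $\phi\in R\otimes\mathcal H_m$, and let $\rho_j=(K_j\phi)_{RE}$. Then $\operatorname{Tr}\rho_j=p_j$. The second moment of $|\phi\rangle\langle\phi|$ is the normalized projector onto the symmetric subspace, so
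$$\mathbb E\operatorname{Tr}\rho_j^2\le\operatorname{Tr}\Omega_{RE}^2+\operatorname{Tr}\Omega_B^2=p_j^2\Big(\frac1{MD_{m-j}}+\frac1{D_j}\Big).$$

The receiver measures $j$. The maximally mixed state on $RE$ has a purification with $\Phi_M$ as a tensor factor. Uhlmann's theorem therefore gives a decoder for this branch whose contribution to $F$ is at least
$$\frac{(\operatorname{Tr}\sqrt{\rho_j})^2}{MD_{m-j}}\ge\frac{p_j^3}{MD_{m-j}\operatorname{Tr}\rho_j^2}.$$
The last step is Hölder's inequality. By Jensen's inequality, the average of $F$ over $\phi$ satisfies (4), so some $\phi$ does. ∎

**Proof of Theorem 1.** Let $J$ have distribution $(p_j)$. The sequence $\ell_j$ is nondecreasing, and (4) gives $F\ge\frac12\Pr[\ell_J\ge\ln M]$. We use the moderate-deviation estimate [15, Theorem 3.7.1]
$$\ln\Pr[J\ge(\eta+x)m]\sim-\frac{mx^2}{2\eta(1-\eta)}\qquad(x\downarrow0,\ mx^2\to\infty). \tag{5}$$

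For $\eta=1/2$, take $m=\lfloor nN\rfloor$. Since $D_k/D_{k-1}=1+(n-1)/k$,
$$\ell_j=(2j-m)\big(\ln(1+2/N)+o(1)\big)\quad\text{when }2j-m=o(n). \tag{6}$$
The variable $2J-m$ is a sum of $m$ independent signs. Hence $\ell_J/\sqrt n$ converges in distribution to a centered normal variable of variance $v(N)$. With (4), this proves (a). Equations (5) and (6) prove (b).

For (c), put $\gamma=\eta(1-\eta)$ and $m=\lceil(2\eta-1)n^2/(2\gamma\delta)\rceil$. If $j=(\eta+x)m$ with $x=O(\delta/n)$, a first-order expansion gives
$$\ell_j=\sum_{k=1}^{n-1}\ln\frac{j+k}{m-j+k}=nq_\eta+\frac{nx}\gamma-\delta+o(\delta).$$
Thus $\ell_j\ge\ln M$ once $x\ge(2+o(1))\gamma\delta/n$. Substitution in (5) proves (c). ∎

**Proof of the lower bound in Theorem 2.** Send half of a maximally entangled state on $\mathcal H_m$, with $m=\lfloor nN\rfloor$, through the balanced channel. Both output marginals equal $\bigoplus_jp_jI/D_j$. Since $p_j=p_{m-j}$, the operator $Y_\psi$ takes the value $\ell_j$ on branch $j$. Therefore $V(\psi)=\mathbb E\,\ell_J^2$. The convergence in distribution above and Fatou's lemma give $\liminf V(\psi)/n\ge v(N)$. ∎

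## 4. A sharper information-variance bound for balanced loss

The next lemma assumes the dark vacuum in only one mode. This generality is needed in Section 6.

**Lemma 1 (One-mode variance).** *Let $\psi\in\mathcal V$ be a unit vector with $d_i\psi=0$, and let $N=\langle\psi|\hat n_i|\psi\rangle$. With $w(0)=0$,*
$$\|d_iY_\psi\psi\|^2\le\min\{v_+,w(N)\}.$$

We drop the index $i$ during the proof, so that $b\psi=e\psi$.

### 4.1 Spectral components of the annihilation operators

Let $\Pi_\lambda$ be the spectral projections of $\psi_B$, with $\Pi_\lambda=0$ when $\lambda$ is not an eigenvalue. Since $\Pi_0b\psi=e\Pi_0\psi=0$, the operator $b$ preserves the support of $\psi_B$. For $r\ge0$, define
$$b_r=\sum_{\lambda>0}\Pi_\lambda b\,\Pi_{r\lambda},\qquad b[g]=\sum_rg(r)b_r,\qquad\langle g\rangle_B=\sum_rg(r)\|b_r^\dagger\psi\|^2 .$$
These sums are finite. We have $b[1]\psi=b\psi$, $b[1]^\dagger\psi=b^\dagger\psi$, and $b_0\psi=0$. Evaluating traces against $\psi_B$ gives
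$$\langle b[g]\psi|b[h]\psi\rangle=\langle r\bar gh\rangle_B,\qquad\langle b[g]^\dagger\psi|b[h]^\dagger\psi\rangle=\langle g\bar h\rangle_B. \tag{7}$$
Define $e[g]$ and $\langle g\rangle_E$ in the same way from $\psi_E$. Write $\langle g\rangle=\frac12(\langle g\rangle_B+\langle g\rangle_E)$.

We claim that
$$\langle1-r\rangle=1,\qquad\langle(1-r)^2\rangle\le2. \tag{8}$$
The equality is the canonical commutation relation. The inequality is the one-photon estimate of [1] in this notation. To check it, use $e\psi=b\psi$ to obtain
$$\langle b[g]^\dagger\psi|(b^\dagger-e^\dagger)\psi\rangle=\langle g\,(1-r)\rangle_B .$$
Take $g=1-r$ and apply Cauchy–Schwarz, noting that $\|(b^\dagger-e^\dagger)\psi\|^2=2$. The same argument applies on $E$.

Put $u=\ln r$ for $r>0$. The point $r=0$ is omitted from every expression containing $u$. Then $[b,\ln\psi_B]\psi=b[u]\psi$, and similarly on $E$. Hence
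$$\|dY_\psi\psi\|^2=\tfrac12\|(b[u]+e[u])\psi\|^2=\langle ru^2\rangle+\operatorname{Re}\langle b[u]\psi|e[u]\psi\rangle. \tag{9}$$

### 4.2 The receiver–environment correlation

For a real function $g$ supported on $r>0$, we claim that
$$|\langle b[g]\psi|e[g]\psi\rangle|\le\langle\sqrt r\,g^2\rangle. \tag{10}$$
Consider the exponential sum $z\mapsto\langle b[gr^{-\bar z}]\psi|e[gr^{-z}]\psi\rangle$. On $\operatorname{Re}z=1/4$, the first identity in (7) bounds its modulus by
$$\langle\sqrt r\,g^2\rangle_B^{1/2}\,\langle\sqrt r\,g^2\rangle_E^{1/2}.$$
Operators on $B$ and $E$ commute, so the same function equals $\langle e[gr^{-z}]^\dagger\psi|b[gr^{-\bar z}]^\dagger\psi\rangle$. The second identity in (7) then gives the same bound on $\operatorname{Re}z=-1/4$. The three-lines theorem at $z=0$ proves (10).

### 4.3 Completion of the variance estimate

Take $g=u+3/2$. By $b\psi=e\psi$ and (7),
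$$\langle b[g]\psi|e[g]\psi\rangle=\langle b[u]\psi|e[u]\psi\rangle+\langle r(g^2-u^2)\rangle .$$
Equations (9) and (10) therefore give
$$\|dY_\psi\psi\|^2\le\big\langle2ru^2+(\sqrt r-r)(u+\tfrac32)^2\big\rangle .$$
Appendix A proves that, for $r>0$,
$$2ru^2+(\sqrt r-r)(u+\tfrac32)^2\le\tfrac14(1-r)^2+\tfrac98(1-r). \tag{11}$$
The right side is positive at $r=0$, so that point can be restored. By (8), the resulting bound is $\frac12+\frac98=\frac{13}8$.

For the energy-dependent bound, (9) is at most $2\langle ru^2\rangle$, and $\langle r\rangle=N/2$. We may assume $N>0$. By (8), $\langle r^2\rangle\le\langle1\rangle=1+N/2$, and so
$$\frac{\langle r\cosh u\rangle}{\langle r\rangle}\le1+\frac2N .$$
The function $\operatorname{arcosh}^2$ is increasing and concave, being the inverse of $x\mapsto\cosh\sqrt x$. Jensen's inequality gives $2\langle ru^2\rangle\le w(N)$. This proves Lemma 1. ∎

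The function $w$ is concave, as the perspective of a concave function. It is nonnegative on $[0,\infty)$ and hence also nondecreasing.

**Proof of the upper bounds in Theorem 2.** For a balanced output, $SY_\psi\psi=-Y_\psi\psi$, so $PY_\psi\psi=0$. As in [1], the inequality $I-P\le\sum_id_i^\dagger d_i$ gives
$$V(\psi)\le\sum_i\|d_iY_\psi\psi\|^2 .$$
Apply Lemma 1 and the concavity and monotonicity of $w$. ∎

## 5. A scale of norms for the two outputs

### 5.1 Definition and duality

For $x\in\mathcal V$, let $\|x\|_{[1]}$ be the infimum of $\sum_k\|h_k\|_2$ over finite decompositions
$$x=\sum_kh_k\xi_k,$$
where $h_k$ is a finite matrix in the Fock basis of $E$, and $\xi_k\in\mathcal V$ satisfies $(\xi_k)_B\le I$. Define $\|x\|_{[-1]}$ by exchanging the roles of $B$ and $E$.

Suppose that $g$ acts on $B$, $h$ acts on $E$, $\zeta_E\le I$, and $\xi_B\le I$. Then
$$|\langle g\zeta|h\xi\rangle|=|\langle h^\dagger\zeta|g^\dagger\xi\rangle|\le\|h\|_2\|g\|_2 .$$
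It follows that $|\langle y|x\rangle|\le\|y\|_{[-1]}\|x\|_{[1]}$.

For $|\theta|<1$, define the complex interpolation norm
$$\|x\|_{[\theta]}=\inf_{f(\theta)=x}\ \max_\pm\ \sup_{t\in\mathbb R}\|f(\pm1+it)\|_{[\pm1]} .$$
Here $f$ is bounded and continuous on $|\operatorname{Re}z|\le1$, is analytic in the interior, and takes values in a finite-dimensional subspace of $\mathcal V$. For two such functions $f$ and $g$, apply the maximum principle to $\langle g(-\bar z)|f(z)\rangle$. This gives the first relation below, and the second follows from the symmetry of the definition:
$$|\langle y|x\rangle|\le\|y\|_{[-\theta]}\|x\|_{[\theta]},\qquad\|Sx\|_{[-\theta]}=\|x\|_{[\theta]}. \tag{12}$$

An operator bound valid in both endpoint norms holds throughout the scale. In particular, a tensor product of contractions on $B$ and $E$ that preserve finite photon support is a contraction in every norm.

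In terms of displacement operators on mode $i$,
$$P_i=\int\frac{d^2\alpha}\pi\,e^{-|\alpha|^2/2}\,D_{B_i}(\alpha/\sqrt2)\otimes D_{E_i}(-\alpha/\sqrt2).$$
The weight has total mass $2$. Compressing the displacements to local photon cutoffs that contain $x$ and $P_ix$ gives
$$\|Q_ix\|_{[\theta]}\le3\|x\|_{[\theta]}\qquad(|\theta|\le1). \tag{13}$$

### 5.2 Extremal families

For a unit vector $\Theta\in\mathcal V$, define
$$f_\Theta(z)=\Theta_B^{-z/2}\,\Theta_E^{z/2}\,\Theta=e^{zY_\Theta/2}\,\Theta .$$
This is a Hilbert-space unit vector when $z$ is imaginary. The vector $\Theta$ plays the role of the tilted state of [5, Lemma 6].

**Lemma 2.** *We have $\|f_\Theta(\pm1+it)\|_{[\pm1]}\le1$ for real $t$. For $|\theta|<1$, the vectors $f_\Theta(\theta)$ are exactly the unit vectors of $\|\cdot\|_{[\theta]}$, and*
$$\|x\|_{[\theta]}=\max_{\|\Xi\|=1}|\langle f_\Xi(-\theta)|x\rangle|. \tag{14}$$

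*Proof.* On $\operatorname{Re}z=1$, take $h=\Theta_E^{z/2}$ and $\xi=\Theta_B^{-z/2}\Theta$. Then $\|h\|_2=1$ and $\xi_B$ is a projection. The other boundary line is symmetric. Thus $\|f_\Theta(\pm\theta)\|_{[\pm\theta]}\le1$. Since $\langle f_\Theta(-\theta)|f_\Theta(\theta)\rangle=1$, (12) forces equality.

Now impose finite photon cutoffs on $B$ and on $E$. The map $\Theta\mapsto f_\Theta(\theta)$ sends the Hilbert unit sphere of this space into its $[\theta]$-unit sphere, and it is odd. It is also continuous, since the negative power of a marginal raises the corresponding Schmidt coefficients to the positive power $1-|\theta|$. By Borsuk's theorem, an odd continuous map between spheres of equal dimension is onto. Equation (14) now follows from (12). ∎

For $0<s<1$, apply the three-lines theorem to $\langle f_\Xi(-\bar z)|x\rangle$ on $0\le\operatorname{Re}z\le1$. By (14),
$$\|x\|_{[s]}\le\|x\|^{1-s}\,\|x\|_{[1]}^s. \tag{15}$$

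### 5.3 An approximate Pythagorean inequality

**Lemma 3.** *Let $\chi=f_\Theta(s)$. Suppose that $\langle f_\Theta(-s)|y\rangle=0$ and $\|y\|_{[s]}=O(s)$. Then, as $s\downarrow0$,*
$$\|\chi+y\|_{[s]}^2\le1+\|y\|_{[s]}^2+O(s^3\ln(1/s)).$$

*Proof.* Put $p=2/(1+s)$. We first prove the Clarkson inequality
$$\|x_1+x_2\|_{[s]}^p+\|x_1-x_2\|_{[s]}^p\le2\|x_1\|_{[s]}^p+2\|x_2\|_{[s]}^p. \tag{16}$$
Write $x_k=a_kf_{\Theta_k}(s)$, with $a_k\ge0$ normalized by $a_1^p+a_2^p=1$. For unit vectors $\Xi_\pm$ and numbers $c_\pm\ge0$ with $\sum_\pm c_\pm^{2/(1-s)}=1$, consider
$$\sum_\pm c_\pm^{\frac{1-z}{1-s}}\Big\langle f_{\Xi_\pm}(-\bar z)\,\Big|\,a_1^{\frac{1+z}{1+s}}f_{\Theta_1}(z)\pm a_2^{\frac{1+z}{1+s}}f_{\Theta_2}(z)\Big\rangle ,$$
omitting terms with a zero coefficient. On $\operatorname{Re}z=0$, Cauchy–Schwarz and the parallelogram law bound its modulus by $\sqrt2$. On $\operatorname{Re}z=1$, the triangle inequality bounds it by $2$. At $z=s$ it is therefore at most $2^{1/p}$. Optimizing over $\Xi_\pm$ and $c_\pm$ proves (16).

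Let $g(t)=\|\chi+ty\|_{[s]}^p-1$. Pairing with $f_\Theta(-s)$ shows that $g(t)\ge0$ for all real $t$. For $t>0$, apply (16) to the pairs $(\chi,ty)$ and $(\chi+ty/2,\,ty/2)$:
$$g(t)\le2t^p\|y\|_{[s]}^p,\qquad g(t)\le2g(t/2)+2(t/2)^p\|y\|_{[s]}^p .$$
The first inequality shows that $2^kg(2^{-k})\to0$. Iterating the second then gives
$$g(1)\le\frac{\|y\|_{[s]}^p}{2^{p-1}-1}.$$
Finally, $p=2-O(s)$ and $\|y\|_{[s]}^p=\|y\|_{[s]}^2+O(s^3\ln(1/s))$. ∎

## 6. Replacing the dark vacuum by exchange

### 6.1 The cost of leaving one dark vacuum

Fix a mode $i$. For a unit vector $x\in\mathcal V$ with $Q_ix=0$, put
$$\varepsilon(x)=\|Q_iY_xx\| .$$
Since $Q_i\le d_i^\dagger d_i$, Lemma 1 gives
$$\varepsilon(x)^2\le\min\{v_+,\,w(\langle x|\hat n_i|x\rangle)\}. \tag{17}$$

**Lemma 4.** *(a) For unit vectors $x,x'$ annihilated by $Q_i$,*
$$|\varepsilon(x)-\varepsilon(x')|=O(\|x-x'\|^{1/2}).$$

*(b) Let $s>0$ be small and suppose that $Q_if_\Theta(-s)=0$. Then $x=P_i\Theta/\|P_i\Theta\|$ satisfies $\|x-\Theta\|=O(s)$, and*
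$$\|Q_if_\Theta(s)\|_{[s]}\le s\,\varepsilon(x)+O(s^{3/2}).$$

*Proof.* For a unit vector $\Xi$, define
$$j_\Theta(z)=\langle f_\Xi(-\bar z)|Q_i|f_\Theta(z)\rangle .$$
By (13) and the maximum principle, $|j_\Theta|\le3$ on $|\operatorname{Re}z|\le1$. Cauchy's estimates give
$$j_\Theta(z)=j_\Theta(0)+zj_\Theta'(0)+O(|z|^2)\qquad(|z|\le\tfrac12). \tag{18}$$

We next show that, for real $|t|\le1/2$,
$$\|f_\Theta(it)-f_{\Theta'}(it)\|=O(\|\Theta-\Theta'\|). \tag{19}$$
Regard $\Theta$ as a matrix across the cut $B:RE$, and let $H$ be its Hermitian dilation. Then $\Theta_B^{-it/2}\Theta$ is an off-diagonal block of $k(H)$, where $k(\lambda)=\lambda|\lambda|^{-it}$ has Lipschitz constant $\sqrt{1+t^2}$. In terms of the spectral projections of $H$ and $H'$,
$$\|k(H)-k(H')\|_2^2=\sum_{\lambda,\lambda'}|k(\lambda)-k(\lambda')|^2\operatorname{Tr}\Pi_\lambda\Pi'_{\lambda'}\le(1+t^2)\|H-H'\|_2^2 .$$
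The map $\Theta\mapsto\Theta_B^{-it/2}\Theta$ is therefore Lipschitz, and it leaves $\Theta_E$ unchanged. Composing it with the analogous map on $E$ proves (19).

Subtract the expansions (18) for $\Theta$ and $\Theta'$ at $z=it$, with $t=\frac14\|\Theta-\Theta'\|^{1/2}$. By (19),
$$|j_\Theta'(0)-j_{\Theta'}'(0)|=O(\|\Theta-\Theta'\|^{1/2}). \tag{20}$$
If $Q_ix=0$, then $j_x'(0)=\frac12\langle\Xi|Q_iY_xx\rangle$. Taking the supremum over $\Xi$ in (20) proves (a).

In (b), $j_\Theta(-s)=0$ for every $\Xi$. Hence $j_\Theta(0)=O(s)$, which gives $\|Q_i\Theta\|=O(s)$ and $\|x-\Theta\|=O(s)$. By (18) and (20),
$$j_\Theta(s)=2sj_\Theta'(0)+O(s^2)=s\langle\Xi|Q_iY_xx\rangle+O(s^{3/2}).$$
Maximize over $\Xi$ and use (14). ∎

### 6.2 One replacement

For an operator $T$ on $\mathcal V$, define
$$\lambda_s(T)=\sup\big\{|\langle\chi'|T|\chi\rangle|:\|\chi\|_{[s]}=\|\chi'\|_{[s]}=1\big\}.$$
By (12), $\lambda_s(S)\le1$.

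We treat two cases together. In the unconstrained case, take $(a,\kappa)=(v_+,0)$. In the photon-limited case, let $N'\mapsto a+\kappa N'$ be the tangent to $w$ at $N$, so that $a,\kappa\ge0$ and $a+\kappa N=w(N)$. In both cases, (17) gives
$$\varepsilon(x)^2\le a+\kappa\langle x|\hat n_i|x\rangle. \tag{21}$$
Put $G_i=\exp(-\kappa s^2\hat n_i/4)$.

**Proposition 2 (Replacement).** *Let $T$ be a Hermitian operator that preserves $\mathcal V$ and acts only on modes other than $i$. Then*
$$\lambda_s(TP_iG_i^2)\le\big(1+\tfrac12as^2+o(s^2)\big)\,\lambda_s(TS_i).$$
*The remainder depends only on $s$, $a$, and $\kappa$. It is $O(s^{5/2})$ when $\kappa=0$.*

*Proof.* Call $\chi=f_\Theta(s)$ *adapted* if $Q_if_\Theta(-s)=0$.

**Step 1: reduction to adapted vectors.** For any $\chi$, the vector $TP_iG_i^2\chi$ is annihilated by $Q_i$. If it is nonzero, Lemma 2 shows that it is a positive multiple of some $f_\Theta(-s)$. An optimal partner in the definition of $\lambda_s$ is then the adapted vector $\chi'=f_\Theta(s)$.

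The operator is Hermitian, so we can next fix $\chi'$ and replace $\chi$ in the same way. It is therefore enough to consider pairs of adapted vectors.

**Step 2: an identity.** Since $S_iP_i=P_i$,
$$P_i=(I-\tfrac12Q_i)\,S_i\,(I-\tfrac12Q_i)-(\tfrac12Q_i)\,S_i\,(\tfrac12Q_i).$$
Multiply by $TG_i^2$ and bound each term using $\lambda_s(TS_i)$. By Cauchy–Schwarz in $\mathbb R^2$, it suffices to prove that every adapted $\chi$, with $y=\frac12Q_i\chi$, satisfies
$$\|G_i(\chi-y)\|_{[s]}^2+\|G_iy\|_{[s]}^2\le1+\tfrac12as^2+o(s^2). \tag{22}$$

**Step 3: the case $\kappa=0$.** Adaptedness gives $\langle f_\Theta(-s)|y\rangle=0$. With $x$ as in Lemma 4(b),
$$\|y\|_{[s]}^2\le\tfrac14s^2\varepsilon(x)^2+O(s^{5/2}).$$
By Lemma 3, the left side of (22) is at most $1+\frac12s^2\varepsilon(x)^2+O(s^{5/2})$. Now use (21).

**Step 4: the case $\kappa>0$.** Fix a large integer $L$, and put
$$A=\min(b_i^\dagger b_i,L)+\min(e_i^\dagger e_i,L).$$
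This operator has norm at most $2L$ throughout the scale. Also, $G_i$ equals $e^{-\kappa s^2A/4}$ times a product of local contractions. Hence
$$\|G_i(\chi-y)\|_{[s]}\le\|\chi-y-\tfrac14\kappa s^2A\chi\|_{[s]}+O_L(s^3).$$

Write $A\chi=c\chi+y_1$, where $c=\langle f_\Theta(-s)|A|\chi\rangle$. Then $\langle f_\Theta(-s)|y_1\rangle=0$ and $\|y_1\|_{[s]}\le4L$. The function $\langle f_\Theta(-\bar z)|A|f_\Theta(z)\rangle$ is bounded by $2L$ on the strip, so $c=\langle x|A|x\rangle+O_L(s)$. Up to $O_L(s^3)$, the vector on the right side above equals
$$(1-\tfrac14\kappa s^2c)\,(\chi-y-\tfrac14\kappa s^2y_1).$$
Lemma 3 and $\|G_iy\|_{[s]}\le\|y\|_{[s]}$ now bound the left side of (22) by
$$1+\tfrac12s^2\big(\varepsilon(x)^2-\kappa\langle x|A|x\rangle\big)+O_L(s^{5/2}).$$

It remains to show that the expression in parentheses is at most $a+O_\kappa(L^{-1/4})$. This follows from (17) if $\kappa\langle x|A|x\rangle\ge v_+$. Otherwise, let $x'$ be the normalized projection of $x$ onto $\{\hat n_i\le L\}$. On this subspace $A=\hat n_i\le L$, and on its complement $A\ge L$. Therefore
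$$Q_ix'=0,\qquad\langle x'|\hat n_i|x'\rangle\le\langle x|A|x\rangle,\qquad\|x-x'\|=O_\kappa(L^{-1/2}).$$
Apply (21) to $x'$ and use Lemma 4(a). Letting $s\to0$ and then $L\to\infty$ proves (22). ∎

Apply Proposition 2 successively with $T=\prod_{k<i}P_kG_k^2\prod_{k>i}S_k$. Starting from $\lambda_s(S)\le1$, we obtain
$$\lambda_s\Big(P\,e^{-\frac12\kappa s^2\sum_i\hat n_i}\Big)\le\exp\!\big[n\big(\tfrac12as^2+o(s^2)\big)\big], \tag{23}$$
with the same remainder as in the proposition.

## 7. Completion of the proof for arbitrary codes

For $\eta<1/2$, we have $\mathcal L_\eta=\mathcal L_{2\eta}\circ\mathcal L_{1/2}$, and the additional attenuation can be absorbed into the decoder. We may therefore assume $\eta\ge1/2$. By Section 2.3, we may also assume that the channel output $\psi$ lies in $\mathcal V$.

Let $\Lambda$ be the effect $(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi_M)$, compressed to a photon cutoff on $B$ that contains the support of $\psi_B$. Then
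$$0\le\Lambda\le I,\qquad\operatorname{Tr}_R\Lambda\le I/M,\qquad F=\langle\psi|\Lambda|\psi\rangle .$$

Put $\tau=(1-\eta)/\eta$, and let $W=V_\tau^{\otimes n}:B\to B'Z$ dilate the degrading attenuator. We use two known facts.

- The vector $W\psi$ is a balanced output with receiver $B'$, environment $E$, and reference $RZ$ [1, Section 5.1].
- The attenuator satisfies $\mathcal L_\tau(I)=I/\tau$ [14]; see also [1, Section 5.2].

The system $Z$ can be restricted to a finite-dimensional subspace. We apply Sections 5 and 6 to the systems $RZ$, $B'$, and $E$.

Let $\chi=W\Lambda\psi$. Then $\langle W\psi|\chi\rangle=F$ and $\|\chi\|^2\le F$. Write
$$\chi=\psi_E^{1/2}\xi,\qquad\xi=W\Lambda\psi_E^{-1/2}\psi .$$
The $RB$ marginal of $\psi_E^{-1/2}\psi$ is a projection. Consequently,
$$\xi_{B'}\le\mathcal L_\tau^{\otimes n}(\operatorname{Tr}_R\Lambda^2)\le\frac{\tau^{-n}}MI=e^{-\delta}I .$$
Thus $\|\chi\|_{[1]}^2\le e^{-\delta}$, and (15) gives $\|\chi\|_{[s]}^2\le F^{1-s}e^{-s\delta}$. Since $W\psi$ lies in the range of $P$,
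$$F^2\le\langle\chi|P|\chi\rangle\le\lambda_s(P)\,F^{1-s}e^{-s\delta}.$$
Equation (23) with $(a,\kappa)=(v_+,0)$ proves (2). Choosing $s=\delta/(v_+n)$ proves (3).

Finally, suppose that $\eta=1/2$ and the code has at most $nN$ photons. Then
$$P\,e^{-\frac12\kappa s^2\sum_i\hat n_i}\ge e^{-\frac12\kappa s^2nN}|\psi\rangle\langle\psi| .$$
The same argument, with $a+\kappa N=w(N)$, gives
$$F^{1+s}\le\exp\!\big[-s\delta+n\big(\tfrac12w(N)s^2+o(s^2)\big)\big].$$
Choosing $s=\delta/(w(N)n)$ completes the proof of Theorem 3. ∎

## 8. Conclusion and future research

The balanced pure-loss channel has zero quantum capacity, yet it generates $\Theta(\sqrt n)$ ebits at every fixed fidelity in $(0,1/2)$. The scale of the bound in [1] is therefore correct at $\eta=1/2$. Its Chebyshev tail can be replaced by a Gaussian tail, and its variance constant can be lowered to $13/8$ but not below $(\ln5)^2/2$.

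**The exact constant.** We have not closed the gap between these two values. We conjecture that the optimal constant is $\max_Nv(N)\approx1.2952$, both for the variance and for the fidelity exponent in the range $\sqrt n\ll\delta\ll n$.

**The limiting fidelity.** We have not shown that the optimal fidelity converges when $\delta=t\sqrt n$, nor that any limit is a normal tail.

**Larger transmissivities.** For fixed $\eta>1/2$, Theorem 1(c) bounds the decay just above capacity by an exponential of slope $2\eta-1$. We do not know whether a converse attains this slope.

## Appendix A. Proof of the scalar inequality

Put $r=e^{2x}$. Eight times the difference between the right and left sides of (11) is
$$\Psi(x)=11+2e^{4x}+(5+48x-32x^2)e^{2x}-(18+48x+32x^2)e^x .$$
We show that $\Psi\ge0$.

**1. Nonnegative arguments.** We have $\Psi(0)=0$. For $k\ge1$,
$$\Psi^{(k)}(0)=2\cdot4^k-2^k(8k^2-32k-5)-(32k^2+16k+18).$$
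For $k=1,\ldots,6$, these derivatives are $0,2,6,-2,30,1102$. They are nonnegative for $k\ge7$, because then $8k^2-32k-5\le\frac32\cdot2^k$ and $32k^2+16k+18\le\frac12\cdot4^k$. Hence, for $x\ge0$,
$$\Psi(x)\ge x^2+x^3-\frac{x^4}{12}+\frac{x^5}4\ge0,$$
where the last step uses $x^3+x^5/4\ge x^4$.

**2. Negative arguments.** For $y>0$, consider
$$e^{2y}\Psi(-y)=11e^{2y}+2e^{-2y}+5-48y-32y^2-(18-48y+32y^2)e^y .$$
Its derivatives at zero of orders $0,\ldots,8$ are
$$0,\ 0,\ 2,\ 6,\ -2,\ -130,\ 142,\ 126,\ 1902 .$$
For $k\ge9$, the $k$th derivative is
$$11\cdot2^k+2(-2)^k-(32k^2-80k+18)\ge9\cdot2^k-32k^2>0 .$$
Therefore
$$\frac{e^{2y}\Psi(-y)}{y^5}\ge\Big(\frac1{y^3}+\frac{317y^3}{6720}\Big)+\Big(\frac3{4y^2}+\frac{71y}{360}\Big)+\Big(\frac3{16y^2}+\frac{y^2}{40}\Big)+\Big(\frac1{16y^2}-\frac1{12y}\Big)-\frac{13}{12}.$$
By the arithmetic–geometric mean inequality, the first three brackets are at least
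$$2\sqrt{\tfrac{317}{6720}}>0.43,\qquad3\Big(\tfrac34\big(\tfrac{71}{720}\big)^2\Big)^{1/3}>0.58,\qquad2\sqrt{\tfrac3{640}}>0.13 .$$
Completing the square shows that the fourth is at least $-1/36$. The total exceeds $1.14-10/9>0$, which proves (11). ∎
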